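# Generalised Loop Restricted Existential Rules and Non-elementary Lower Bounds for Query Answering

Claude

*Autonomous unpublished manuscript*

## Abstract

Loop restricted (LR) and generalised loop restricted (GLR) tuple-generating dependencies (TGDs) were proposed as first-order rewritable ontology languages with ExpTime-complete query answering. A GLR set may have loops of five types. We prove that query answering is Tower-hard, and so has no elementary algorithm, already when only Types I and II occur. This holds for a fixed database, a fixed atomic query and constant-free rules of arity at most four. The hard rule sets are themselves first-order rewritable. We also construct rewritable sets of this kind for which every first-order rewriting of a fixed query has non-elementary size. For LR TGDs, with constants and unbounded arity, we prove N2ExpTime-hardness. Finally, we show that loops of Type V make query answering undecidable. These results unconditionally refute the ExpTime bounds stated for both languages.

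## 1 Introduction

Ontology-based data access answers a query using both a database and a set of rules. When the rules are *tuple-generating dependencies* (TGDs), or *existential rules*, the problem is undecidable (Beeri and Vardi 1981). It becomes ordinary query evaluation when the rules are *first-order rewritable*, that is, when they can be compiled into the query. Linear, sticky and acyclic TGDs are the best known examples (Calì, Gottlob, and Lukasiewicz 2012; Calì, Gottlob, and Pieris 2012).

Asuncion et al. (2018) proposed to unify such classes by conditions on the loops of a rule set. Their *loop restricted* (LR) TGDs admit one type of loop, and their *generalised loop restricted* (GLR) TGDs admit five. They state that both classes are first-order rewritable and have ExpTime-complete combined complexity (Theorems 6 and 10 and Corollary 9 of that paper).

The first two types look especially weak. A loop of Type I passes on only variables that it never changes. A loop of Type II has a step that passes on no variable at all. Both may, however, pass on nulls that the loop creates. The following example shows how to use this.

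**Example 1.** The rule $\mathsf{reach}(B),\mathsf{edge}(B,B')\to\mathsf{reach}(B')$ has loops of neither type. Instead of passing on the vertex $B$, we can create a null that describes it, and then find the vertex again from the description:

$$
\begin{aligned}
\sigma_1&:\ \mathsf{run}(M),\mathsf{match}(M,B),\mathsf{edge}(B,B')\to\exists M'\,\mathsf{step}(M',B'),\\
\sigma_2&:\ \mathsf{step}(M,B)\to\mathsf{run}(M),\\
\sigma_3&:\ \mathsf{step}(M,B),\mathsf{red}(B)\to\mathsf{redName}(M),\\
\sigma_4&:\ \mathsf{redName}(M),\mathsf{red}(B)\to\mathsf{match}(M,B).
\end{aligned}
$$

Every loop goes through $\sigma_2$ or $\sigma_3$, where only a null is passed on. With copies of $\sigma_3,\sigma_4$ for further colours, the rules follow paths correctly whenever each vertex has a colour of its own. $\Box$

Let $t(0)=1$ and $t(k+1)=2^{t(k)}$. We nest this idea so that $O(k)$ rules distinguish $t(k)$ vertices. Our contributions are as follows.

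1. We construct $O(k)$ rules, with loops of Types I and II only, that compute reachability on $t(k)$ suitably labelled vertices. Their derivation depth is nevertheless bounded over all databases (Section 3).
2. We prove that query answering is Tower-hard for rewritable, constant-free sets of arity at most four with loops of Types I and II. We also prove that such sets can require first-order rewritings of non-elementary size (Section 4).
3. We prove that query answering is N2ExpTime-complete for sets without any loop, when constants and unbounded arity are allowed. It is therefore N2ExpTime-hard for LR TGDs (Section 5).
4. We show that loops of Type V simulate arbitrary TGDs. Hence GLR is not first-order rewritable and has undecidable query answering (Section 5).

By the last result, GLR has to be restricted. By the second, no restriction that keeps Types I and II has elementary complexity.

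## 2 Preliminaries

**Databases, queries and TGDs.** Terms are constants, nulls or variables. An *instance* is a set of atoms without variables, and a *database* is a finite instance without nulls. For a set $S$ of atoms, $\mathsf{var}(S)$ is its set of variables; nulls are not counted. A *Boolean conjunctive query* (BCQ) is an existentially closed conjunction of null-free atoms. As in Asuncion et al. (2018), we consider TGDs $\varphi(\mathbf X,\mathbf Y)\to\exists\mathbf Z\,p(\mathbf X,\mathbf Z)$ with one head atom. The variables shared by body and head form the *frontier*. *Query answering* asks whether $D\cup\Sigma\models q$, given a database $D$, a finite set $\Sigma$ of TGDs and a BCQ $q$.

**The chase algorithm.** We use the Skolem chase (Marnette 2009), in which each new null is determined by the rule, the existential variable and the values of the frontier. Round $0$ is the given instance, and each further round applies all rules in all possible ways. The union of all rounds is $\mathsf{chase}(D,\Sigma)$. It satisfies $q$ iff $D\cup\Sigma\models q$. The first $r$ rounds satisfy the same BCQs as the first $r$ levels of the oblivious chase.

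**Definition 1 (BDDP).** $\Sigma$ has the *bounded derivation-depth property* (BDDP) if for each BCQ $q$ there is an $r$ such that, for every $D$ with $D\cup\Sigma\models q$, the query holds after $r$ rounds. $\Sigma$ is *bounded* if there is an $r$ such that the chase of every database is complete after $r$ rounds.

Bounded sets have the BDDP. The BDDP implies that each BCQ $q$ has a *first-order rewriting*: a sentence true in exactly those $D$ with $D\cup\Sigma\models q$ (Calì, Gottlob, and Lukasiewicz 2012).

**Loops.** We recall the notions that we need from Asuncion et al. (2018).

**Definition 2 (Derivation path and loop).** A *derivation path* of $\Sigma$ is a sequence $(\alpha_1,\rho_1),\dots,(\alpha_n,\rho_n)$ such that:

- $\rho_i=\sigma_i\theta_i$ for some $\sigma_i\in\Sigma$, and $\alpha_i$ is the head of $\rho_i$;
- $\theta_i$ sends universal variables to arbitrary terms, and existential variables to nulls that do not occur in $\rho_{i+1},\dots,\rho_n$;
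- $\alpha_{i+1}\in\mathsf{body}(\rho_i)$ for $i<n$.

The path is a *loop* if $n\ge2$, $\sigma_1=\sigma_n$, and the images of each variable under $\theta_1$ and $\theta_n$ are both variables, both nulls, or the same constant.

Every loop has the following property:

$$\alpha_1\text{ and }\alpha_n\text{ have the same predicate, the same constants at the same positions, and nulls at the same positions.}\tag{$*$}$$

**Definition 3 (Types of loops).** For $i<n$, a *split* of $\rho_i$ partitions its body into $\mathsf{body_h}$, possibly empty, and $\mathsf{body_b}$, with $\alpha_{i+1}\in\mathsf{body_b}$. Its *interface* is $\mathsf{var}(\{\alpha_i\}\cup\mathsf{body_h})\cap\mathsf{var}(\mathsf{body_b})$. A loop is of

- **Type I** if every $\rho_i$ with $i<n$ has a split with interface $\bigcap_{j=1}^n\mathsf{var}(\alpha_j)$;
- **Type II** if some $\rho_i$ has a split with empty interface;
- **Type V** if some $\rho_i$ has a split in which $\mathsf{body_h}$ mentions a null and contains none of $\alpha_{i+1},\dots,\alpha_n$.

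The *loop patterns* of Asuncion et al. are loops subject to further conditions on equalities and minimality. A set is LR if all its loop patterns are of Type I, and GLR if each is of one of Types I–V. We do not need Types III and IV.

We always check the types on *all* loops, so our results do not depend on those further conditions. Let $\mathrm{GLR}_{\mathrm{I,II}}$ be the class of sets all of whose loops are of Type I or II. It is contained in GLR.

**Layers.** Sets $\Sigma_1,\dots,\Sigma_m$ are *layers* of their union if no head predicate of a layer occurs in an earlier layer. The second part of the next lemma is standard; compare Baget et al. (2011).

**Lemma 1.** *Every loop of the union is a loop of one layer. If every layer has the BDDP, so does the union.*

*Proof.* Along a derivation path, the layer of $\sigma_i$ cannot increase with $i$. Since $\sigma_1=\sigma_n$ in a loop, the layer is constant.

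For the second part it suffices to consider two layers. The chase is obtained by chasing with $\Sigma_1$ and then with $\Sigma_2$. An entailed query $q$ holds after a bounded number $r$ of rounds of $\Sigma_2$. That $q$ holds after $r$ such rounds is expressed by a finite union of BCQs over $\mathsf{chase}(D,\Sigma_1)$. Apply the BDDP of $\Sigma_1$ to these BCQs. $\Box$

A non-recursive layer has no loops and is bounded.

**Towers and tilings.** Tower is the class of problems decidable in time $t(e(n))$ for some elementary function $e$. Hardness refers to elementary reductions, and no Tower-hard problem is elementary (Schmitz 2016).

A *tiling system* has tiles $1,\dots,g$ and binary relations $\mathit{Hor}$ and $\mathit{Ver}$ on them. A square of tiles is *valid* if its horizontal and vertical neighbours satisfy these relations. An *$m$-tiling* is a valid $m\times m$ square with tile $1$ at position $(1,1)$. We use two consequences of the standard encoding of Turing machines by tiles (van Emde Boas 1997). Given a tiling system and $k\geq1$ in unary, the existence of a $t(k)$-tiling is Tower-hard, and the existence of a $2^{2^k}$-tiling is N2ExpTime-hard.

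## 3 Ladders and Names

### 3.1 The search rules

We replace the colours of Example 1 by bit strings. The positions of each string are themselves identified by shorter bit strings.

**Definition 4 (Ladder).** An instance $I$ has a *$k$-ladder* $L_0,\dots,L_k$ if these are finite linearly ordered sets of terms, $|L_0|=1$, and the following hold.

1. For $j\le k$, the predicates $\mathsf{first}_j$, $\mathsf{last}_j$ and $\mathsf{next}_j$ define exactly the minimum, the maximum and the successor relation of $L_j$.
2. For $j<k$ and $v\in\{0,1\}$, the atom $\mathsf{bit}^v_j(a,b)$ holds only if $b\in L_j$. For $a\in L_{j+1}$ and $b\in L_j$ it holds for exactly one $v$, written $a[b]$.
3. For $j<k$ and each $f:L_j\to\{0,1\}$, exactly one term $a$ of $I$ satisfies $\mathsf{bit}^{f(b)}_j(a,b)$ for all $b\in L_j$. This term belongs to $L_{j+1}$.

Thus $|L_j|=t(j)$.

**Definition 5 (Search rules).** The set $R_k$ consists of the rules below. The tuple $\mathbf U$ has length two when $j<k$, and any fixed length at most two when $j=k$. For $0\le j\le k$:

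$$
\begin{aligned}
&\mathsf{start}_j(\mathbf U,B)\to\exists M\,\mathsf{step}_j(\mathbf U,M,B) &&\text{(R1)}\\
&\mathsf{run}_j(\mathbf U,M),\mathsf{match}_j(M,B),\mathsf{edge}_j(\mathbf U,B,B')\to\exists M'\,\mathsf{step}_j(\mathbf U,M',B') &&\text{(R2)}\\
&\mathsf{step}_j(\mathbf U,M,B)\to\mathsf{run}_j(\mathbf U,M) &&\text{(R3)}\\
&\mathsf{step}_j(\mathbf U,M,B)\to\mathsf{copy}_j(M,B) &&\text{(R4)}\\
&\mathsf{step}_j(\mathbf U,M,B)\to\mathsf{reach}_j(\mathbf U,B) &&\text{(R5)}
\end{aligned}
$$

At the lowest level:

$$
\begin{aligned}
&\mathsf{copy}_0(N,A)\to\mathsf{leaf}(N) &&\text{(R6)}\\
&\mathsf{leaf}(N),\mathsf{first}_0(A)\to\mathsf{match}_0(N,A) &&\text{(R7)}
\end{aligned}
$$

For $0\le j<k$ and $v\in\{0,1\}$:

$$
\begin{aligned}
&\mathsf{copy}_{j+1}(N,A),\mathsf{bit}^v_j(A,B)\to\exists P\,\mathsf{sub}^v_j(N,P,B) &&\text{(R8)}\\
&\mathsf{sub}^v_j(N,P,B)\to\mathsf{copy}_j(P,B) &&\text{(R9)}\\
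&\mathsf{sub}^v_j(N,P,B)\to\mathsf{link}^v_j(N,P) &&\text{(R10)}\\
&\mathsf{link}^v_j(N,P),\mathsf{match}_j(P,B),\mathsf{bit}^v_j(A,B)\to\mathsf{agree}_j(N,A,B) &&\text{(R11)}\\
&\mathsf{first}_j(B),\mathsf{agree}_j(N,A,B)\to\mathsf{start}_j(N,A,B) &&\text{(R12)}\\
&\mathsf{next}_j(B,B'),\mathsf{agree}_j(N,A,B')\to\mathsf{edge}_j(N,A,B,B') &&\text{(R13)}\\
&\mathsf{reach}_j(N,A,B),\mathsf{last}_j(B)\to\mathsf{match}_{j+1}(N,A) &&\text{(R14)}
\end{aligned}
$$

The *inputs* of $R_k$ are $\mathsf{start}_k$, $\mathsf{edge}_k$ and the ladder predicates. They occur in no head.

Rules (R8)–(R10) describe an element by a tree consisting only of nulls. Rules (R11)–(R14) compare this tree with a candidate element, using a search one level down to visit all bit positions.

A null created by (R1), (R2) or (R8) with index $j$ is a *$j$-name*. In the chase of any instance, a $j$-name $x$ is the first argument of exactly one atom $\mathsf{copy}_j(x,s)$. We call $s$ the *source* of $x$.

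**Lemma 2.** *Let $I$ be an instance with a $k$-ladder and no atoms over head predicates of $R_k$. Suppose that $\mathsf{start}_k(\mathbf u,b)$ and $\mathsf{edge}_k(\mathbf u,b,b')$ hold only for $b,b'\in L_k$. Then in $\mathsf{chase}(I,R_k)$, for every $j\le k$:*

1. *if $x$ is a $j$-name with source $s$, then $\mathsf{match}_j(x,a)$ holds iff $a=s$;*
2. *$\mathsf{reach}_j(\mathbf u,b)$ holds iff $b$ is reachable in the graph $\mathsf{edge}_j(\mathbf u,\cdot,\cdot)$, by a possibly empty path, from some $b_0$ with $\mathsf{start}_j(\mathbf u,b_0)$.*

*Proof.* The source of each $j$-name lies in $L_j$. For $j=k$ this follows from the hypothesis, and for $j<k$ from (R8), (R12) and (R13).

Statement 1 for $j$ implies statement 2 for $j$. Indeed, by statement 1, some $y$ satisfies both $\mathsf{run}_j(\mathbf u,y)$ and $\mathsf{match}_j(y,b)$ iff $\mathsf{reach}_j(\mathbf u,b)$ holds. So (R1), (R2) and (R5) act as the usual rules for reachability.

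We prove statement 1 by induction. For $j=0$ it follows from (R6), (R7) and $|L_0|=1$. Now let $x$ be a $(j+1)$-name with source $s$. The terms $y$ with $\mathsf{link}^v_j(x,y)$ are $j$-names, and their sources are exactly the $b\in L_j$ with $s[b]=v$. By induction, $\mathsf{agree}_j(x,a,b)$ holds iff $b\in L_j$ and $\mathsf{bit}_j^{s[b]}(a,b)$ holds. By statement 2 for $j$ and (R12)–(R14), $\mathsf{match}_{j+1}(x,a)$ holds iff this is so for every $b\in L_j$. By condition 3 of Definition 4, this means $a=s$. $\Box$

### 3.2 Loops and derivation depth

**Lemma 3.** *Every loop of $R_k$ is of Type I or Type II.*

*Proof.* Let $(\alpha_1,\rho_1),\dots,(\alpha_n,\rho_n)$ be a loop. No $\alpha_i$ has an input predicate. We first show that the following positions hold nulls in every $\alpha_i$. By $(*)$, it suffices in each case to consider $i<n$.

- The position of $M$ in $\mathsf{step}_j$ and of $P$ in $\mathsf{sub}^v_j$. These hold existential variables in every head.
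- The last position of $\mathsf{run}_j$ and the first of $\mathsf{copy}_j$. Rules (R3), (R4) and (R9) take these terms from the positions of $\alpha_{i+1}$ just listed.
- The first position of $\mathsf{sub}^v_j$. In an instance of (R8), $\alpha_{i+1}$ must be the $\mathsf{copy}_{j+1}$ atom.

Suppose that the loop uses (R6) or (R10). As $\sigma_1=\sigma_n$, it does so at some $i<n$. Then $\alpha_i$ contains only nulls. The split with $\mathsf{body_h}=\emptyset$ has empty interface, so the loop is of Type II.

Otherwise no $\alpha_i$ is a $\mathsf{leaf}$ or $\mathsf{link}$ atom. Rank the remaining head predicates by listing, for $j=0,\dots,k$ in turn, those among

$$\mathsf{match}_j<\mathsf{agree}_j<\{\mathsf{start}_j,\mathsf{edge}_j\}<\{\mathsf{step}_j,\mathsf{run}_j\}<\mathsf{reach}_j,$$

followed by

$$\mathsf{copy}_k<\{\mathsf{sub}^0_{k-1},\mathsf{sub}^1_{k-1}\}<\mathsf{copy}_{k-1}<\dots<\mathsf{copy}_0.$$

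The rank strictly increases from $\alpha_{i+1}$ to $\alpha_i$, with two exceptions, in which it stays equal. These are (R3), and (R2) when $\alpha_{i+1}$ is the $\mathsf{run}_j$ atom. By $(*)$, the loop therefore alternates between these two steps for a single $j$.

All $\alpha_i$ then begin with the same tuple $\mathbf u$, and some $\alpha_i$ is $\mathsf{run}_j(\mathbf u,x)$ with $x$ a null. Hence $\bigcap_i\mathsf{var}(\alpha_i)=\mathsf{var}(\mathbf u)$. Take $\mathsf{body_b}=\{\alpha_{i+1}\}$ at every step. For (R2) we have $\mathsf{var}(\mathsf{body_b})=\mathsf{var}(\mathbf u)$. For (R3) we have $\mathsf{body_h}=\emptyset$ and $\mathsf{var}(\alpha_i)=\mathsf{var}(\mathbf u)$. In both cases the interface is $\mathsf{var}(\mathbf u)$, so the loop is of Type I. $\Box$

The next lemma concerns arbitrary databases. They need not have a ladder, and they may use every predicate of $R_k$.

**Lemma 4.** *$R_k$ is bounded.*

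*Proof.* Fix a database $D$; all atoms below are atoms of $\mathsf{chase}(D,R_k)$. A term is *born* in the first round in which it occurs. Write $\mu_j(x)=\{a\mid\mathsf{match}_j(x,a)\}$, and put

$$c_0=1,\quad c_{j+1}=4^{c_j},\quad d_0=3,\quad e_j=(c_j+1)(d_j+1),\quad d_{j+1}=d_j+e_j+6.$$

We prove three statements by induction on $j\le k$.

(i) For a $j$-name $x$, the set $\mu_j(x)$ depends only on the source of $x$. There are at most $c_j$ such sets.

(ii) For every term $x$, all atoms $\mathsf{match}_j(x,\cdot)$ are present $d_j$ rounds after $x$ is born.

(iii) If all atoms $\mathsf{start}_j(\mathbf u,\cdot)$ and $\mathsf{edge}_j(\mathbf u,\cdot,\cdot)$ are present in round $r$, then all atoms $\mathsf{step}_j(\mathbf u,\cdot,\cdot)$ are present in round $r+e_j$.

An atom $\mathsf{copy}_j(x,\cdot)$ is in $D$, or is derived in one step from an atom of $D$ or from the atom that created $x$. So it is present one round after $x$ is born. With (R6) and (R7), this gives (ii) for $j=0$. Statement (i) for $j=0$ holds because every $0$-name matches exactly the elements of $\mathsf{first}_0$.

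*Statements (i) and (ii) imply (iii).* Call the atoms that (R2) produces from $\mathsf{run}_j(\mathbf u,y)$ the *successors* of $\mathsf{step}_j(\mathbf u,y,b)$. The variable $M$ is not in the frontier of (R2), so the successors depend only on $\mathbf u$ and $\mu_j(y)$. By (ii), if an atom is present in round $r'\ge r$, its successors are present in round $r'+d_j+1$.

Every atom $\mathsf{step}_j(\mathbf u,\cdot,\cdot)$ outside $D$ ends a chain $\beta_0,\dots,\beta_h$ in which each atom is a successor of the one before. Here $\beta_0$ is produced by (R1), or by (R2) with a constant for $M$. In the latter case the $\mathsf{run}_j$ atom is present in round $1$. So in both cases $\beta_0$ is present in round $r+d_j+1$.

Take a shortest chain. The names created in $\beta_0,\dots,\beta_{h-1}$ have different sets $\mu_j$, since otherwise a segment could be removed. Hence $h\le c_j$, and (iii) follows.

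*Statement (i) for $j+1$.* Let $x$ be a $(j+1)$-name with source $s$, and let $S_v=\{\mu_j(y)\mid\mathsf{link}^v_j(x,y)\}$. These $y$ are $j$-names whose sources are exactly the $b$ with $\mathsf{bit}^v_j(s,b)\in D$. So $(S_0,S_1)$ depends only on $s$ and has at most $4^{c_j}$ possible values.

No atom of $D$ mentions $x$. Hence $(S_0,S_1)$ determines the remaining arguments of all $\mathsf{agree}_j$, $\mathsf{start}_j$ and $\mathsf{edge}_j$ atoms beginning with $x$. Because $\mu_j$ depends only on sources, it also determines $\mathsf{reach}_j(x,\cdot,\cdot)$, by induction on the applications of (R1) and (R2). It therefore determines $\mu_{j+1}(x)$.

*Statement (ii) for $j+1$.* Let $x$ be born in round $r$, and consider the atoms with first argument $x$. The $\mathsf{sub}^v_j$ atoms are present in round $r+2$. The atoms $\mathsf{link}^v_j(x,y)$ are present in round $r+3$, and each such $y$ is born by round $r+2$. So the $\mathsf{agree}_j$ atoms are present in round $r+d_j+3$, and the $\mathsf{start}_j$ and $\mathsf{edge}_j$ atoms one round later. By (iii), (R5) and (R14), the $\mathsf{match}_{j+1}$ atoms are present in round $r+d_j+e_j+6$. This completes the induction.

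By (iii), all $k$-names are born by round $e_k$. For $j<k$, a $j$-name is created in a $\mathsf{step}_j$ or $\mathsf{sub}^v_j$ atom. The first argument $x$ of that atom is inherited from $D$ or from the first argument of a $\mathsf{copy}_{j+1}$ atom. So $x$ is a constant or a $(j+1)$-name. By the previous paragraph, the atom appears within $d_{j+1}$ rounds of the birth of $x$.

Thus all $\mathsf{step}$ and $\mathsf{sub}$ atoms are present in round $e_k+d_1+\dots+d_k$. The rules other than (R1), (R2) and (R8) form a non-recursive set, so boundedly many further rounds complete the chase. $\Box$

## 4 TGDs with Loops of Types I and II

A database can supply a $k$-ladder only if it has at least $t(k)$ elements. For a complexity lower bound, the rules must build the ladder themselves.

### 4.1 Bounded quantifiers and arrays

Fix the database $D_0=\{\mathsf{tree}(0),\mathsf{tree}(1),\mathsf{val}^0(0),\mathsf{val}^1(1)\}$. The first layer is

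$$\mathsf{tree}(X),\mathsf{tree}(Y)\to\exists Z\,\mathsf{pair}(X,Y,Z),\qquad \mathsf{pair}(X,Y,Z)\to\mathsf{tree}(Z).$$

On $D_0$ it generates exactly one term for each finite ordered binary tree with leaves labelled $0$ or $1$. Let $\mathbb T$ be the set of these terms.

Every loop of this layer uses the second rule at some $i<n$. The only argument of $\alpha_i$ is then the null introduced by $\rho_{i+1}$, so the loop is of Type II. No body repeats a variable, so the layer is sticky. Sticky sets have the BDDP (Calì, Gottlob, and Pieris 2012).

Suppose that the layers built so far produce a $j$-ladder inside $\mathbb T$. We may then use universal quantifiers over $L_j$ in rule bodies, as follows. Let $\varphi(\mathbf U,B)$ be a union of conjunctive queries over predicates already defined, with $|\mathbf U|\le2$. Add the non-recursive layer

$$
\begin{aligned}
&\mathsf{tree}(\mathbf U),\mathsf{first}_j(B)\to\mathsf{start}_j(\mathbf U,B),\\
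&\mathsf{tree}(\mathbf U),\mathsf{next}_j(B,B'),\varphi(\mathbf U,B)\to\mathsf{edge}_j(\mathbf U,B,B'),
\end{aligned}
$$

and then a layer $R_j$. Here $\mathsf{tree}(\mathbf U)$ stands for one atom per variable, and the second rule is repeated for each disjunct of $\varphi$. All head predicates of these two layers receive fresh names at each use.

By Lemma 2, for trees $\mathbf u$, the atom $\mathsf{reach}_j(\mathbf u,c)$ holds iff $c\in L_j$ and $\varphi(\mathbf u,b)$ holds for all $b<c$ in $L_j$. We write this atom as $[\forall B<_jC]\,\varphi$. Using $\mathsf{last}_j(B)$ and $\mathsf{next}_j(B',B)$ in the two rules instead gives $[\forall B>_jC]\,\varphi$. For an atom $\varphi$, we write $[\forall B\in L_j]\,\varphi$ for the conjunction

$$\mathsf{last}_j(C),\quad[\forall B<_jC]\,\varphi,\quad\varphi(\mathbf U,C),$$

where $C$ is a fresh variable.

We build the ladder together with arrays indexed by its levels. The atom $\mathsf{at}_j(w,b,y)$ will say that cell $b$ of the array $w$ contains $y$.

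**Lemma 5.** *One can add $O(k^2+1)$ constant-free rules of arity at most four, in layers that are non-recursive or are copies of some $R_j$, with the following effect. The chase of $D_0$ has a $k$-ladder inside $\mathbb T$, and for each $j\le k$ it has a relation $\mathsf{at}_j\subseteq\mathbb T\times L_j\times\mathbb T$ such that:*

*(A1) for all $w$ and $b$, at most one $y$ satisfies $\mathsf{at}_j(w,b,y)$;*

*(A2) for each $f:L_j\to\mathbb T$, exactly one $w$ satisfies $\mathsf{at}_j(w,b,f(b))$ for all $b\in L_j$.*

*Proof.* Begin with the rules

$$
\begin{gathered}
\mathsf{pair}(X,Y,Z)\to\mathsf{child}^0(Z,X),\qquad \mathsf{pair}(X,Y,Z)\to\mathsf{child}^1(Z,Y),\\
\mathsf{val}^0(B)\to\mathsf{first}_0(B),\qquad\mathsf{val}^0(B)\to\mathsf{last}_0(B),\qquad
\mathsf{tree}(W),\mathsf{val}^0(B)\to\mathsf{at}_0(W,B,W),
\end{gathered}
$$

and leave $\mathsf{next}_0$ empty. This settles level $0$, with $L_0=\{0\}$.

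Suppose that level $j$ has been built. Let $L_{j+1}$ consist of the arrays given by (A2) for the functions $L_j\to\{0,1\}$. For $v\in\{0,1\}$, add

$$\mathsf{at}_j(A,B,Y),\mathsf{val}^v(Y)\to\mathsf{bit}^v_j(A,B).$$

By (A1) and (A2), conditions 2 and 3 of Definition 4 hold. Order $L_{j+1}$ as binary numbers, with the minimum of $L_j$ as the least significant position. Add

$$
\begin{aligned}
&[\forall B\in L_j]\,\mathsf{bit}^0_j(A,B)\to\mathsf{first}_{j+1}(A),\\
&[\forall B\in L_j]\,\mathsf{bit}^1_j(A,B)\to\mathsf{last}_{j+1}(A),\\
&[\forall B<_jC]\big(\mathsf{bit}^1_j(A,B)\wedge\mathsf{bit}^0_j(A',B)\big),\ \mathsf{bit}^0_j(A,C),\ \mathsf{bit}^1_j(A',C),\\
&\qquad[\forall B>_jC]\textstyle\bigvee_{v}\big(\mathsf{bit}^v_j(A,B)\wedge\mathsf{bit}^v_j(A',B)\big)\to\mathsf{next}_{j+1}(A,A').
\end{aligned}
$$

Each body forces the arguments of its head to have a bit at every position of $L_j$, and hence to lie in $L_{j+1}$. The last rule describes binary increment. So condition 1 holds as well.

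It remains to define $\mathsf{at}_{j+1}$. For $v\in\{0,1\}$, add

$$\mathsf{at}_j(V,B,X),\mathsf{bit}^v_j(A,B),\mathsf{child}^v(X,Y)\to\mathsf{go}_j(V,A,B,Y).$$

Let $\psi(V,A,B)$ be $\exists B'\exists X\,\big(\mathsf{next}_j(B,B')\wedge\mathsf{go}_j(V,A,B,X)\wedge\mathsf{at}_j(V,B',X)\big)$, and add

$$\mathsf{first}_j(F),\mathsf{at}_j(V,F,W),\mathsf{last}_j(C),[\forall B<_jC]\,\psi,\ \mathsf{go}_j(V,A,C,Y)\to\mathsf{at}_{j+1}(W,A,Y).$$

We claim that $\mathsf{at}_{j+1}(w,a,y)$ holds iff $a\in L_{j+1}$ and $y$ is the subtree of $w$ reached by following the bits of $a$ in the order of $L_j$.

If the body holds, then $a$ has a bit at every position, so $a\in L_{j+1}$. By (A1), the cells of $V$ are the first $t(j)$ nodes of the path that starts at $w$ and follows $a$. The next node is $y$. Conversely, if this path exists, (A2) supplies an array $V$ of its first $t(j)$ nodes, and the body holds. This proves the claim.

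The claim gives (A1) for $j+1$. It also gives (A2): the elements of $L_{j+1}$ spell all paths of length $t(j)$, and any choice of subtrees at the ends of these paths defines exactly one tree.

Each level uses a constant number of copies of $R_j$, and $R_j$ has $O(j+1)$ rules. $\Box$

### 4.2 Main results

Let $q_0=\exists W\,\mathsf{goal}(W)$.

**Theorem 1.** *Deciding whether $D_0\cup\Sigma\models q_0$ is Tower-hard for $\Sigma\in\mathrm{GLR}_{\mathrm{I,II}}$. This holds even for constant-free sets of arity at most four that have the BDDP.*

*Proof.* Given a tiling system and $k\ge1$, take the rules of Lemma 5. Represent the tiles by distinct trees, using

$$\mathsf{val}^0(X)\to\mathsf{tile}_1(X),\qquad\mathsf{tile}_i(X),\mathsf{pair}(X,X,Z)\to\mathsf{tile}_{i+1}(Z)\quad(i<g).$$

Add $\mathsf{tile}_i(X),\mathsf{tile}_{i'}(Y)\to\mathsf{hor}(X,Y)$ for each $(i,i')\in\mathit{Hor}$, and define $\mathsf{ver}$ from $\mathit{Ver}$ in the same way. Finally, add

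$$
\begin{aligned}
&\mathsf{at}_k(W,B,V),\mathsf{at}_k(V,C,X)\to\mathsf{cell}(W,B,C,X),\\
&\mathsf{next}_k(B,B'),\ \mathsf{cell}(W,B,C,X),\mathsf{cell}(W,B',C,X'),\mathsf{hor}(X,X'),\\
&\qquad\mathsf{cell}(W,C,B,Y),\mathsf{cell}(W,C,B',Y'),\mathsf{ver}(Y,Y')\to\mathsf{ok}(W,B,C),\\
&[\forall C\in L_k]\,\mathsf{ok}(W,B,C)\to\mathsf{line}(W,B),\\
&\mathsf{last}_k(C),[\forall B<_kC]\,\mathsf{line}(W,B),\ \mathsf{first}_k(F),\mathsf{cell}(W,F,F,X),\mathsf{tile}_1(X)\to\mathsf{goal}(W).
\end{aligned}
$$

By (A1), $\mathsf{cell}(w,\cdot,\cdot,\cdot)$ is a partial function from $L_k\times L_k$ to $\mathbb T$. By (A2), applied twice, every total function arises in this way. Since $|L_k|\ge2$, the atom $\mathsf{goal}(w)$ holds iff the function of $w$ is total and represents a $t(k)$-tiling. Hence $q_0$ is entailed iff such a tiling exists.

The resulting set $\Sigma$ is computable in polynomial time, is constant-free and has arity at most four. Its layers are the pairing rules, non-recursive sets and copies of sets $R_j$. By Lemmas 1, 3 and 4, it belongs to $\mathrm{GLR}_{\mathrm{I,II}}$ and has the BDDP. $\Box$

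For the size of rewritings we use Håstad's theorem (1986): there are constants $c,n_0>0$ such that, for $d\ge2$ and $n>n_0^d$, every depth-$d$ circuit of unbounded fan-in AND and OR gates over literals that computes the parity of $n$ bits has size at least $2^{cn^{1/(d-1)}}$.

**Theorem 2.** *For each $k\geq1$ there is a bounded, constant-free set $\Sigma_k\in\mathrm{GLR}_{\mathrm{I,II}}$ of $O(k)$ rules, with arity at most four and at most three atoms per body, such that:*

1. *on some database, $q_0$ is entailed but does not hold before round $t(k)$;*
2. *for all sufficiently large $k$, every first-order rewriting of $q_0$ under $\Sigma_k$ has more than $t(k-2)$ symbols.*

*The second statement holds even if the rewriting may use built-in relations such as order and arithmetic.*

*Proof.* Let $\Sigma_k$ be $R_k$, with $\mathbf U$ empty at level $k$, together with the rule $\mathsf{reach}_k(B),\mathsf{end}(B)\to\mathsf{goal}(B)$. By Lemmas 1, 3 and 4, it is bounded and belongs to $\mathrm{GLR}_{\mathrm{I,II}}$. Put $m=t(k)$, and fix a database consisting of a $k$-ladder on at most $2m$ constants.

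For statement 1, let $\mathsf{start}_k$, $\mathsf{edge}_k$ and $\mathsf{end}$ be the minimum, successor relation and maximum of $L_k$. By Lemma 2, $q_0$ is entailed. By the same lemma, a $k$-name for a non-minimal element is created only after a $k$-name for its predecessor. So at least $m$ rounds are needed.

For statement 2, put $n=m/2-1$ and identify $L_k$ with $\{0,\dots,n\}\times\{0,1\}$. For $z\in\{0,1\}^n$, let $D_z$ extend the ladder by $\mathsf{start}_k((0,0))$, $\mathsf{end}((n,1))$ and the atoms

$$\mathsf{edge}_k\big((i-1,v),(i,v\oplus z_i)\big)\qquad(1\le i\le n,\ v\in\{0,1\}).$$

By Lemma 2, $D_z\cup\Sigma_k\models q_0$ iff $z$ has odd parity.

All $D_z$ have the same domain. The truth value of each ground atom, including each built-in one, is a constant, some $z_i$ or some $\neg z_i$. Expanding quantifiers therefore turns a rewriting with $s$ symbols into a parity circuit of depth $O(s)$ and size $m^{O(s)}$.

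Suppose that $s\le t(k-2)=\log_2\log_2m$. Then the logarithm of the circuit size is $O(\log m\log\log m)$. For large $k$, Håstad's theorem applies and requires this logarithm to be at least $2^{\Omega(\log m/\log\log m)}$. This is a contradiction. $\Box$

## 5 Loop-free TGDs and Loops of Type V

Theorems 1 and 2 use both Type I and Type II. We now give a lower bound that applies to every class defined by conditions on loops alone. Call a set *loop-free* if it has no loop. Such a set is trivially LR.

**Theorem 3.** *Query answering is N2ExpTime-complete for loop-free TGDs, with constants in rules and unbounded arity allowed. In particular, it is N2ExpTime-hard for LR TGDs, and so is not in ExpTime.*

*Proof.* For membership, follow a chain of rule applications in the oblivious chase from an atom towards the database. Replace the constants that do not occur in $\Sigma$ by distinct variables. The result is a derivation path. Suppose that $\Sigma$ has $c$ constants and at most $w$ variables per rule. If the path were longer than $E=|\Sigma|(c+2)^w$, two of its elements would delimit a loop.

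So derivations have depth at most $E$, and an entailed BCQ follows from doubly exponentially many rule applications. We can guess and check these applications.

For hardness, we combine the overlapping squares of Dantsin and Voronkov (1997) with a $k$-bit counter. For each valid $2\times2$ square with tiles $a,b,c,d$, listed row by row, the database contains $\mathsf{sq}(0,\dots,0;\,a,b,c,d;\,a;\,z_{abcd})$. Here $z_{abcd}$ is a fresh constant. For $1\le h\le k$, put

$$\mathbf C_h=(C_1,\dots,C_{h-1},0,1,\dots,1),\qquad\mathbf C_h'=(C_1,\dots,C_{h-1},1,0,\dots,0),$$

and let $\tau_h$ be the rule

$$\bigwedge_{1\le a,b\le3}\mathsf{sq}(\mathbf C_h;X_{a,b},X_{a,b+1},X_{a+1,b},X_{a+1,b+1};T_{a,b};Y_{a,b})\ \to\ \exists Z\,\mathsf{sq}(\mathbf C_h';Y_{1,1},Y_{1,3},Y_{3,1},Y_{3,3};T_{1,1};Z).$$

The last rule is $\mathsf{sq}(1,\dots,1;X_1,X_2,X_3,X_4;1;Z)\to\mathsf{goal}(Z)$.

By induction on $r$, the atoms with counter value $r$ correspond bijectively to the valid squares of side $2^{r+1}$. The atom of a square lists the terms of its quadrants, its corner tile, and a term that identifies it among squares of that size.

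For the induction step, exactly one $\tau_h$ applies to a value $r<2^k-1$. Its body says that all nine $2\times2$ windows of a $4\times4$ array of blocks are valid. This holds iff the whole array is valid. The Skolem chase creates exactly one null for each such array. So $q_0$ is entailed iff there is a $2^{2^k}$-tiling.

Suppose that this rule set had a loop. Since $\mathsf{goal}$ occurs in no body, the loop uses only rules $\tau_h$. Let $h$ be the least index used. The rule $\tau_h$ changes counter position $h$ from $0$ to $1$, and rules with larger index copy that position. Hence $\alpha_n$ has $0$ there and $\alpha_1$ has $1$, contradicting $(*)$.

The last assertion follows from the time hierarchy theorem. $\Box$

Type V, in contrast, imposes no restriction on what the rules can express.

**Theorem 4.** *Every finite set $\Sigma$ of TGDs can be transformed in polynomial time into a set $\Sigma'$ all of whose loops are of Type V, preserving entailment for all databases and BCQs over the original schema. Hence query answering under GLR TGDs is undecidable, and GLR is not first-order rewritable.*

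*Proof.* For each head predicate $p$, take fresh predicates $a_p,b_p,c_p$. Replace each rule $\varphi\to\exists\mathbf Z\,p(\mathbf s)$ by $\varphi\to\exists\mathbf Z\exists N\,a_p(\mathbf s,N)$, and add

$$a_p(\mathbf X,N)\to b_p(\mathbf X,N),\qquad a_p(\mathbf X,N)\to c_p(\mathbf X,N),\qquad b_p(\mathbf X,N),c_p(\mathbf X,N)\to p(\mathbf X).$$

Every model of $\Sigma'$ satisfies $\Sigma$, and every model of $\Sigma$ extends to one of $\Sigma'$. So entailment is preserved.

Along a derivation path, the predicates repeat cyclically: an original $p$, then $b_p$ or $c_p$, then $a_p$. A loop therefore uses a rule of the last displayed form at some $i<n$. By symmetry, assume that $\alpha_{i+1}=b_p(\mathbf s,x)$.

The term $x$ is a null. If $i+1<n$, it is introduced by $\rho_{i+2}$. If $i+1=n$, the last argument of $\alpha_1$ is introduced by $\rho_2$, and $(*)$ applies.

Take $\mathsf{body_h}=\{c_p(\mathbf s,x)\}$. This atom is neither $\alpha_{i+1}$ nor $\alpha_{i+2}$, which have other predicates. No later element of the loop contains $x$. So the loop is of Type V.

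Undecidability now follows from the undecidability of query answering under arbitrary TGDs. Applying the transformation to rules for graph reachability gives a GLR set that is not first-order rewritable. $\Box$

## 6 Relationship to Other First-order Rewritable Classes

Query answering is PSpace-complete for linear TGDs, ExpTime-complete for sticky and sticky-join TGDs (Calì, Gottlob, and Pieris 2012), and NExpTime-complete for acyclic TGDs (Lukasiewicz et al. 2015). For guarded sets, rewritable or not, it is in 2ExpTime (Calì, Gottlob, and Kifer 2013). The bound for acyclic TGDs already conflicts with ExpTime membership for LR and GLR, unless ExpTime equals NExpTime. Theorems 1 and 3 need no such assumption. We know of no earlier non-elementary lower bound for a syntactic criterion proposed for first-order rewritability.

Non-elementary complexity is known for families of TGDs with terminating chase (Zhang, Zhang, and You 2015; Hanisch and Krötzsch 2024). Those families contain Datalog and are not first-order rewritable. The closest result to Theorem 2 is due to Ostropolski-Nalewaja et al. (2022). For each $K$, they construct a rewritable theory whose rewritings into unions of conjunctive queries need disjuncts of $K$-fold exponential size in the query. Their theory is fixed and their query grows. In Theorem 2 the query is fixed, the rules satisfy a previously proposed syntactic criterion, and the bound covers arbitrary first-order rewritings.

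Several ingredients are classical. Ladders are the nested counters of Stockmeyer (1974). Our names resemble the shallow tree encodings of numbers used by Dawar et al. (2007) to bound formula size. The arrays of Lemma 5 follow the idea behind the non-elementary lower bounds for first-order theories of pairing functions and trees (Ferrante and Rackoff 1979; Vorobyov 1996). Those arguments have negation and universal quantifiers available. The new ingredient here is $R_k$, which supplies the required quantifiers by a bounded set of positive rules with loops of Types I and II.

## 7 Concluding Remarks

Restricting the variables that pass around a loop does not keep query answering elementary, because small trees of nulls can identify non-elementarily many elements. Every class that contains $\mathrm{GLR}_{\mathrm{I,II}}$, or just its members with the BDDP, has Tower-hard query answering and admits no elementary bound on rewriting size.

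Our only matching upper bound is for loop-free sets. We have not shown that query answering under $\mathrm{GLR}_{\mathrm{I,II}}$ is in Tower, or that it is in N2ExpTime for all LR sets. For loops of Types I and II, we have proved rewritability of the sets that we construct, and we make no such claim for the whole class.
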